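# One Rotation for All: The Worst-Case Advantage of Learned Subspaces in Heterogeneous Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Low-Rank Adaptation (LoRA), a client with a small rank budget can train only part of a shared rank-$R$ adapter. FedCSO-LoRA lets each client learn its own latent subspace, and shows that this retains at least as much gradient energy as selecting coordinates. However, the server can rotate the coordinates without changing the model. We determine how far the advantage of learned subspaces can extend once the server chooses this rotation with knowledge of the client gradients. For any $N$ clients, one rotation gives every client, at every budget, a $1/(20\sqrt N)$ fraction of its optimal energy. The order $\sqrt N$ is optimal. When $\ln N\le\sqrt R$, we find the worst-case energy advantage for every list of heterogeneous budgets, up to universal constants. For a common budget $k$, the worst-case advantage in the second moment of importance-sampled gradients is instead $\Theta(\min\{N,R/k\})$. Finally, the uploads of any learned-subspace round can be reproduced in $O(\sqrt N)$ rounds of rotated-coordinate uploads. For suitable ranks, we construct a LoRA least-squares problem on which additive, row-local coordinate methods need $\Omega(\sqrt N)$ rounds to match one round of FedCSO-LoRA.

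## 1 Introduction

LoRA adapts a pretrained weight through a product $BA$ of two thin factors (Hu et al., 2022). In federated training, clients often cannot afford all $R$ latent directions of these factors. FSLoRA and Fed-PLoRA therefore assign client $i$ a subset of $k_i$ coordinates (Fang et al., 2026; Z. Zhang et al., 2026). FedCSO-LoRA starts instead from the leading $k_i$ eigenvectors of the client's gradient Gram matrix (Anonymous, 2027). Its Proposition 4.1 places the resulting gain in gradient energy between $1$ and $R/k_i$.

This comparison fixes the coordinates, although they carry no meaning of their own. For orthogonal $V$, the factors $(BV,V^\top A)$ represent the same model as $(B,A)$. With one client, rotating to its eigenbasis removes the entire gain. With many clients, one basis must serve Gram matrices that need not commute. The gain that survives the best rotation is the gain attributable to *client-specific* subspaces.

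For equal budgets, a loss of $N$ is easy to guarantee: place all leading eigenspaces within the first $Nk$ coordinates. We show that the correct order is $\sqrt N$. Our contributions are the following.

- **Retained energy.** We construct one basis that loses at most $20\sqrt N$ for all clients and all budgets, and give an example of matching order. For $\ln N\le\sqrt R$, we determine the worst-case loss for every budget list, including the logarithmic factors.
- **Second moment.** For equal budgets, importance sampling in the best shared basis loses $\Theta(\min\{N,R/k\})$ in the worst case.
- **Communication rounds.** We bound the cost of reproducing a learned-subspace round by coordinate uploads. When all budgets are at least $\ln R$, a lower bound for additive, row-local methods matches this cost. It allows a new basis in every round and a server that knows all objectives.

For a common budget $k\ge\ln R$, these results read as follows.

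| Measure | Worst-case advantage over a shared rotation |
|---|---|
| Retained energy | $\Theta(\min\{\sqrt N,\ R/k\})$ |
| Second moment | $\Theta(\min\{N,\ R/k\})$ |
| Rounds, in the model of Section 3 | $\Theta(1+\min\{Nk/R,\ R/k\})$ |

## 2 Related Work

**Heterogeneous Federated Adaptation.** The closest result is Proposition 4.1 of Anonymous (2027). That paper notes that its selection rule is invariant under latent rotations, but its coordinate controls use the given basis. FedRot-LoRA and GLoRA use the non-uniqueness of the factors to improve aggregation (H. Zhang et al., 2026; Chen et al., 2026). FedLore gives all clients one shared projection (Liu, 2026), and Peng et al. (2026) study worst-case progress in one round under a rank constraint. We share a complete basis and let each client choose a different subset of it.

**Common Bases for Several Matrices.** Approximate joint diagonalization minimizes total off-diagonal mass (Cardoso & Souloumiac, 1996), with guarantees for nearly commuting matrices (Glashoff & Bronstein, 2013; He & Kressner, 2022). Fair PCA seeks one subspace for several groups (Samadi et al., 2018). Eldan et al. (2016) seek one linear map that spreads out several spectra. Our guarantee concentrates the diagonal of each matrix and assumes no commutation. We know of no earlier bound for this problem that is independent of $R$ and sublinear in $N$.

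**Geometric and Counting Tools.** Our construction uses the complex plank theorem of Ball (2001); see Ortega-Moreno (2021) for a short proof. The energy example uses the union bound familiar from restricted isometries (Candès & Tao, 2005). The second-moment example combines the $\ell_1$ variance bound used in ATOMO (Wang et al., 2018) with an inequality of Gordon (1985). The round lower bound follows the sign-pattern method of Warren (1968) and Alon et al. (1985). The simulation uses the standard idea of writing a matrix as a combination of orthogonal ones (Li & Poon, 2002).

## 3 Problem Formulation

We consider one layer $W_0+BA$, with $B\in\mathbb R^{m\times R}$ and $A\in\mathbb R^{R\times n}$. The objective is $J=\sum_{i=1}^Np_if_i$, with positive weights summing to one. Client $i$ has an integer budget $1\le k_i\le R$. Its factor gradients define the positive semidefinite (PSD) matrix
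$$C_i=G_{B,i}^\top G_{B,i}+G_{A,i}G_{A,i}^\top .$$
We place no restriction on $m$ and $n$, so these matrices can be arbitrary.

**Energy.** The energy of a unit vector $v$ is $v^\top Cv$. For an orthonormal basis $V=(v_1,\dots,v_R)$, define
$$E_k^0(C)=\sum_{j\le k}\lambda_j(C),\qquad E_k(C;V)=\max_{|S|\le k}\sum_{j\in S}v_j^\top Cv_j,$$
with eigenvalues in decreasing order. These are the energies of the best learned subspace and the best coordinate subset. Both equal the trace when $k$ exceeds the dimension. The worst-case advantage is
$$\operatorname{Adv}=\sup_{C_1,\dots,C_N\ne0}\ \min_V\ \max_i\ \frac{E^0_{k_i}(C_i)}{E_{k_i}(C_i;V)}.$$
Coordination cannot raise the energy above $E^0_{k_i}(C_i)$, so our upper bounds also cover coordinated subspaces.

**Second moment.** Suppose direction $v_j$ is included with probability $\pi_j$ and its gradient is scaled by $1/\pi_j$. By Eq. (44) of Anonymous (2027), the best second moment under budget $k$ is
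$$\mathcal M_k(C;V)=\inf\Big\{\sum_j\frac{v_j^\top Cv_j}{\pi_j}:\ 0<\pi_j\le1,\ \sum_j\pi_j\le k\Big\}.$$
Let $\mathcal M^0_k(C)$ be its value in an eigenbasis. This is the minimum over bases, by Schur's majorization theorem and concavity in the diagonal.

**Rounds.** In round $t$ of a *rotated-coordinate method*, the server chooses an orthogonal $V_t$. Client $i$ chooses a matrix $Q_{i,t}$ consisting of at most $k_i$ columns of $V_t$. Written in the original frame, the update is additive:
$$B\leftarrow B+\sum_iY_{i,t}Q_{i,t}^\top,\qquad A\leftarrow A+\sum_iQ_{i,t}Z_{i,t}.\tag{1}$$
The method is *row-local* if $Y_{i,t}$ vanishes on every row of the layer on which $f_i$ does not depend. All choices may otherwise be random and may depend on all objectives.

This model includes coordinate selection with any number of local SGD or Adam steps without weight decay. It also includes per-coordinate aggregation weights and the coverage filter of FedCSO-LoRA, which is diagonal in $V_t$ for such selections.

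## 4 Shared Basis Construction

We build the basis sequentially, serving each client in the orthogonal complement of the vectors already chosen. Write $C|_U$ for the quadratic form $C$ restricted to a subspace $U$, and define the cumulative budget
$$s(h)=\sum_{i:\,k_i\le h}k_i.$$

### 4.1 Accounting for Used Directions

Earlier choices may absorb a client's energy, but the client can still select those vectors. The following inequality lets us treat used and unused directions separately.

**Lemma 4.1 (Splitting).** *For every PSD $C$ and subspace $U$,*
$$E^0_k(C)\le E^0_k(C|_U)+E^0_k(C|_{U^\perp}).$$
*If $U$ is spanned by $D$ vectors of $V$, then $E^0_k(C|_U)\le\max\{1,D/k\}\,E_k(C;V)$.*

*Proof.* See Appendix A.1.

### 4.2 Packing Heterogeneous Budgets

Fix a target loss $g\ge1$. A client with $k_i>g$ needs only about $k_i/g$ eigenvectors to keep a $1/g$ fraction of its remaining energy. A smaller client should consume only a fraction of a direction. The plank theorem makes this possible by letting many clients share one plane.

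**Proposition 4.2 (Packing).** *For any PSD matrices $C_i$, positive integer budgets $k_i$, and $g\ge1$, there is an ordered orthonormal basis $V$ with the following property. For each $i$, a prefix of length $D_i\le4s(k_i)/g+2$ spans a subspace $U_i$ such that*
$$E^0_{k_i}(C_i|_{U_i^\perp})\le2g\,a_i.\tag{2}$$
*Here $a_i$ is the total energy of at most $k_i$ vectors of the prefix, and of at most one vector if $k_i\le g$. Consequently,*
$$E^0_{k_i}(C_i)\le\big(2g+\max\{1,D_i/k_i\}\big)\,E_{k_i}(C_i;V).\tag{3}$$

*Proof.* See Appendix A.1.

Since $s(k_i)\le Nk_i$, the loss in Eq. (3) is $O(g+N/g)$. Balancing these two terms gives the square root.

### 4.3 Mixing for Small Budgets

A random basis gives a very small client a logarithmic gain, because some random coordinates are unusually large. Full randomization would destroy the vectors chosen by packing. A partial randomization keeps both benefits.

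**Lemma 4.3 (Mixing).** *There is a universal $D_*\ge8$ with the following property. Let $D\ge D_*$, and take at most $D^2$ PSD matrices $C_i$ on $\mathbb R^{2D}$, each with an index $j_i\le D$. Some orthonormal basis $O$ satisfies, for all $i$ and all integers $1\le k\le\ln D$,*
$$k\lambda_1(C_i)\le\frac{16D}{\ln D}E_k(C_i;O),\qquad (C_i)_{j_ij_i}\le512\,E_1(C_i;O).$$

*Proof.* See Appendix A.2.

## 5 Theoretical Analysis

We begin with a guarantee that requires no knowledge of the budgets.

**Theorem 5.1 (Square-root law).**

*(a) For any PSD $C_1,\dots,C_N$, one orthonormal basis $V$ satisfies*
$$E_k(C_i;V)\ge\frac{E^0_k(C_i)}{20\sqrt N}\qquad\text{for all } i\le N,\ k\le R.$$

*(b) Let $N\ge4$, $b\ge1$, $k\ge\ln(5N)$ and $R\ge k\sqrt{bN}$ be integers. There are nonzero PSD matrices $C_i$ of rank at most $k$ such that every orthonormal basis satisfies*
$$\sum_iE_{bk}(C_i;V)\le30\sqrt{b/N}\,\sum_iE^0_k(C_i).$$

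*Proof.* See Appendix A.3.

Taking $b=1$ shows that the order in part (a) is optimal, even for total energy. Part (b) also shows that coordinate selection can need $\Omega(N)$ times the budget to pass the 95% energy test used by FedCSO-LoRA.

To describe heterogeneous budgets, define, over integers $h$ and $D$,
$$\phi(D)=\max_{1\le h\le R}\min\Big\{\frac{s(h)}D,\ \frac D{h+\ln D}\Big\},\qquad\Gamma=1+\max_{1\le D\le R}\phi(D).$$
The first ratio measures competition for $D$ directions. The second is the loss from using a random basis of those directions.

**Theorem 5.2 (Heterogeneous budgets).** *For all $N$, $R$ and budgets, $\operatorname{Adv}\ge\Gamma/33$. If $\ln N\le\sqrt R$, then also $\operatorname{Adv}\le c\,\Gamma$ for a universal constant $c$.*

*Proof.* See Appendix A.4.

For equal budgets, the two ratios balance at $D\asymp\sqrt{Nk(k+\ln N)}$. Under the same condition on $N$, this gives
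$$\operatorname{Adv}\asymp1+\min\Big\{\sqrt{\frac{Nk}{k+\ln N}},\ \frac R{k+\ln R}\Big\}.$$
If each interval $[2^j,2^{j+1})$ contains at most $N_0$ budgets, then $s(h)\le4N_0h$ and $\Gamma\le1+2\sqrt{N_0}$. A large advantage therefore requires many clients with similar budgets.

Probability correction behaves differently, because an unbiased estimator must pay for every direction that carries energy.

**Theorem 5.3 (Second moment).**

*(a) For any PSD $C_1,\dots,C_N$, one orthonormal basis satisfies $\mathcal M_k(C_i;V)\le\min\{N,R/k\}\,\mathcal M^0_k(C_i)$ for all $i$ and all $k\le R$.*

*(b) For all $N$ and $k\le R$, there are nonzero PSD matrices $C_i$ of rank at most $k$ such that every orthonormal basis satisfies*
$$\sum_i\mathcal M_k(C_i;V)\ge\frac{\min\{N,R/k\}}{128}\sum_i\mathcal M^0_k(C_i).$$

*Proof.* See Appendix A.5.

The preceding results concern one basis. Over several rounds, the server can change the basis and clients can combine directions from different rounds. Define
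$$\psi=\max_{1\le h\le R}\min\{s(h)/R,\ R/h\}.$$
Since $s(h)\le Nh$, we have $\psi\le\sqrt N$.

**Theorem 5.4 (Communication rounds).**

*(a) Any update $\Delta B=\sum_iY_iQ_i^\top$, $\Delta A=\sum_iQ_iZ_i$ with $Q_i\in\mathbb R^{R\times k_i}$ is exactly the sum of at most $7(\psi+1)$ updates of the form (1). The bases depend only on the $Q_i$. Client $i$ uploads linear transformations of its own $Y_i$ and $Z_i$, and row-locality is preserved.*

*(b) For all $N$, $R$, budgets and weights, there is a LoRA least-squares problem with initial factors $(0,I)$, initial loss $J_0>0$, and minimum zero, on which the following hold.*

- *One round of FedCSO-LoRA with exploration probability $\epsilon\in(0,1)$ gives $\mathbb EJ\le\epsilon J_0$. It uses one exact gradient step of size $1-\epsilon$, server step $1$, and filter strength $\rho=0$.*
- *Every run of every row-local rotated-coordinate method has $J\ge J_0/3$ after any $T\le\phi(R)/400$ rounds. This remains true if the $V_t$ are arbitrary square matrices and the server may replace $A$ by any matrix.*

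*Proof.* See Appendix A.6.

Part (a) covers a filtered FedCSO-LoRA round, by replacing $Q_i$ with $FQ_i$, where $F$ is the coverage filter. Part (b) gives a separation at the value $\epsilon=0.2$ used in that paper's GLUE experiments.

If all $k_i\ge\ln R$, then $\psi\le2\phi(R)$, and the two parts match up to constants. For such equal budgets, the gain is largest at $R\asymp k\sqrt N$, where it is $\Theta(\sqrt N)$. In this model, no other selection or coordination rule can improve on that order.

## 6 Limitations

The results are worst-case bounds with unoptimized constants, so they do not predict accuracy with twenty clients. The server needs the $R\times R$ matrices $C_i$, and we claim no running-time bound for the plank step. The second-moment lower bound is for equal budgets.

The simulation restricts uploads, while clients still compute their learned updates. The round lower bound excludes servers that mix the rows of $B$ or move an upload outside its selected directions. For budgets below $\ln R$, the two round bounds can differ by a factor of order $1+\ln R/\min_ik_i$.

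## 7 Conclusion

We compared client-specific subspaces with coordinates in a well-chosen shared basis. Over all ranks and budgets, their largest advantage has order $\sqrt N$ in retained energy and $N$ in second moment. Against additive, row-local methods, it has order $\sqrt N$ in rounds. Learned subspaces thus offer a gain that no rotation removes, but enlarging the adapter cannot push this gain beyond a limit set by the number of clients.

## Appendix A: Theoretical Results and Proofs

Besides elementary concentration inequalities, we use five published results.

- **Planks (Ball, 2001).** Given unit vectors $u_i$ in a complex Hilbert space and $\omega_i\ge0$ with $\sum_i\omega_i\le1$, some unit vector $z$ satisfies $|\langle u_i,z\rangle|^2\ge\omega_i$ for all $i$.
- **Caps (Ball, 1997).** For $x$ uniform on the unit sphere of $\mathbb R^D$ and $0<t<1$, $\Pr(|x_1|>t)\le2e^{-Dt^2/2}$.
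- **Gaussian norms (Davidson & Szarek, 2001).** A standard Gaussian $D\times q$ matrix has operator norm above $\sqrt D+\sqrt q+t$ with probability at most $e^{-t^2/2}$.
- **Gaussian minima (Gordon, 1985).** Let a norm on $\mathbb R^q$ satisfy $\|y\|_\diamond\le L\|y\|_2$. For standard Gaussian $G\in\mathbb R^{q\times D}$ and $\xi\in\mathbb R^q$, we have $\mathbb E\min_{\|x\|_2=1}\|Gx\|_\diamond\ge\mathbb E\|\xi\|_\diamond-L\sqrt D$.
- **Sign patterns (Warren, 1968).** For $q\ge\nu$, any $q$ real polynomials of degree at most $d$ in $\nu$ variables realize at most $(4edq/\nu)^\nu$ sign vectors in $\{\pm1\}^q$.

### A.1 Splitting and packing

*Proof of Lemma 4.1.* Let $P$ project onto $U$. Then
$$C=C^{1/2}PC^{1/2}+C^{1/2}(I-P)C^{1/2}.$$
The summands have the same nonzero eigenvalues as $C|_U$ and $C|_{U^\perp}$. The function $E^0_k$ is a maximum of linear functions and hence subadditive, which proves the first claim.

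For the second, $E^0_k(C|_U)\le\operatorname{tr}(C|_U)$. The best $\min\{k,D\}$ of the $D$ basis vectors carry at least a $\min\{1,k/D\}$ fraction of this trace. □

*Proof of Proposition 4.2.* Order the clients by increasing budget. At each step, let $H$ be the orthogonal complement of the vectors chosen so far. If $H=\{0\}$, every remaining client takes the full basis as its prefix, and Eq. (2) holds with $a_i=0$.

**Clients with $k_i\le g$.** Give client $i$ weight $\omega_i=k_i/g$. Place these clients in order into bins, opening a new bin whenever the current weight would exceed one. Process the bins in order.

For each client in a bin, let $u_i\in H$ be a unit top eigenvector of $C_i|_H$. Apply the plank theorem in the complexification of $H$ to obtain $z=x+\mathrm iy$. Let $\Pi$ project onto the real span of $x$ and $y$, and append an orthonormal basis of this span. We have
$$\|\Pi u_i\|^2\ge|\langle u_i,z\rangle|^2\ge\omega_i.$$
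So one of the at most two new vectors, say $v$, has $\langle u_i,v\rangle^2\ge\omega_i/2$. Its energy satisfies
$$a_i=v^\top C_iv\ge\frac{k_i}{2g}\lambda_1(C_i|_H)\ge\frac1{2g}E^0_{k_i}(C_i|_H).$$

**Clients with $k_i>g$.** Process these one at a time. Append the top $\lceil k_i/g\rceil$ eigenvectors of $C_i|_H$, or all its eigenvectors if fewer remain. There are at most $\min\{k_i,2k_i/g\}$ of them, and their energy is $a_i\ge E^0_{k_i}(C_i|_H)/g$.

**Prefix lengths.** Let the prefix for client $i$ end when its step ends. Then $U_i^\perp\subseteq H$. Restriction cannot increase $E^0_{k_i}$, so Eq. (2) follows.

The weight of a bin plus the first weight of the next bin exceeds one. Suppose client $i$ is in bin $r$. Summing over the first $r-1$ bins counts each client up to $i$ at most twice, so $r-1\le2\sum_{l\le i}k_l/g$. Each bin uses at most two vectors, and each larger client $l$ uses at most $2k_l/g$. Hence every client has
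$$D_i\le4\sum_{l\le i}k_l/g+2\le4s(k_i)/g+2.$$
Finally, Eq. (3) follows from Lemma 4.1 and $a_i\le E_{k_i}(C_i;V)$. □

### A.2 Mixing

We first record a property of a uniform unit vector $x\in\mathbb R^D$. For $D\ge D_*$, with probability at least $1-e^{-2\sqrt D}$,
$$\text{at least }\ln D\text{ coordinates satisfy }x_j^2\ge\frac{\ln D}{4D}.\tag{4}$$
To see this, write $x=\xi/\|\xi\|$ with $\xi$ standard Gaussian. For large $D$, $\Pr(\xi_j^2\ge\frac12\ln D)\ge D^{-1/3}$. By Chernoff bounds, there are at least $D^{2/3}/2$ such coordinates and $\|\xi\|^2\le2D$, except with probability $e^{-D^{2/3}/8}+e^{-D/8}$. This proves Eq. (4) for sufficiently large $D_*$.

*Proof of Lemma 4.3.* Let $H_1,H_2$ be independent Haar orthogonal matrices on $\mathbb R^D$. Take $O$ to consist of the rows of the orthogonal map
$$\Theta(x,y)=\tfrac1{\sqrt2}\big(x+H_1y,\ H_2(x-H_1y)\big).$$
Set $t^2=8\ln D/D$, and take $D_*$ large enough that $t\le1/2$.

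Fix one matrix $C$ with index $j$, top eigenvalue $\lambda$, and unit top eigenvector $u$. Define
$$w=\sqrt\lambda\,u=(x,y),\qquad z=Ce_j/\sqrt{C_{jj}}=(x',y'),$$
with $z=0$ if $C_{jj}=0$. We have $ww^\top\preceq C$, and Cauchy–Schwarz gives $zz^\top\preceq C$. So the energy of row $r$ of $\Theta$ is at least both $(\Theta w)_r^2$ and $(\Theta z)_r^2$. Also $\|z\|^2\le\lambda$ and $(x'_j)^2=C_{jj}$.

By the cap bound, except with probability $4D^{-4}$,
$$|\langle x,H_1y\rangle|\le t\|x\|\|y\|\le\lambda/4,\qquad|(H_1y')_j|\le t\sqrt\lambda.$$
Condition on such an $H_1$. The second block of $\Theta w$ is uniform on a sphere of squared radius at least $\lambda/4$. By Eq. (4), except with probability $e^{-2\sqrt D}$, at least $\ln D$ rows have energy at least $\lambda\ln D/(16D)$. This gives the first inequality.

If $C_{jj}\ge4t^2\lambda$, then $(\Theta z)_j^2\ge C_{jj}/8$. Otherwise,
$$C_{jj}<32\lambda\ln D/D\le512\,E_1(C;O).$$
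This gives the second inequality.

The total failure probability over all matrices is at most $D^2(4D^{-4}+e^{-2\sqrt D})$, which is below one for large $D_*$. □

### A.3 The square-root law

*Proof of Theorem 5.1(a).* Apply Proposition 4.2 to all pairs $(C_i,2^j)$ with $2^j\le R$, treating each pair as a client. For this family, $s(2^j)\le2N2^j$. With $g=2\sqrt N$, the factor in Eq. (3) is at most $8\sqrt N+2\le10\sqrt N$. For $2^j\le k<2^{j+1}$,
$$E^0_k(C_i)\le2E^0_{2^j}(C_i)\le20\sqrt N\,E_k(C_i;V).\qquad\square$$

Both energy lower bounds follow from one construction.

**Lemma A.1.** *Take $N'$ clients with budgets at most $h$ and total budget $\sigma$. Let $D\le R$ satisfy $\sigma D\ge16$, and put $\beta=\sqrt h+\sqrt{2\ln(5N')}$. There are nonzero PSD matrices $C_i$ of rank at most $k_i$ such that, for all orthonormal bases $V$ and integers $b\ge1$,*
$$\sum_iE_{bk_i}(C_i;V)\le2\Big(\sqrt{D/\sigma}+\beta\sqrt{b/D}\Big)^2\sum_iE^0_{k_i}(C_i).$$

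*Proof.* Draw independent standard Gaussian matrices $G_i\in\mathbb R^{D\times k_i}$. Let $C_i$ be $G_iG_i^\top$ padded with zeros. For a set $I$ of clients, let $G_I$ concatenate their matrices. The Gaussian norm bound gives
$$\|G_I\|\le\sqrt D+\beta\sqrt{|I|}\quad\text{for all nonempty }I,$$
except with probability $\sum_{r\ge1}(N')^r(5N')^{-r}=1/4$.

The sum $\sum_iE^0_{k_i}(C_i)=\sum_i\|G_i\|_F^2$ is chi-squared with $\sigma D$ degrees of freedom. By Chebyshev's inequality, it is at least $\sigma D/2$ except with probability $8/(\sigma D)\le1/2$. Fix a realization with both properties and all $G_i\ne0$.

Now take any $V$ and sets $S_i$ with $|S_i|\le bk_i$. Let $x_j$ consist of the first $D$ entries of $v_j$. Then $\|x_j\|\le1$ and $\sum_j\|x_j\|^2=D$. Let $I_j=\{i:j\in S_i\}$, so that $\sum_j|I_j|\le b\sigma$. The total selected energy is
$$\sum_j\|G_{I_j}^\top x_j\|^2\le\sum_j\big(\sqrt D\,\|x_j\|+\beta\sqrt{|I_j|}\big)^2\le\big(D+\beta\sqrt{b\sigma}\big)^2,$$
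by Minkowski's inequality. Divide by $\sigma D/2$. □

*Proof of Theorem 5.1(b).* Take $h=k$, $\sigma=Nk$, and $D=\lceil k\sqrt{bN}\rceil$. Then $\sigma D\ge16$ and $\beta^2\le6k$. Hence $D/\sigma\le2\sqrt{b/N}$ and $\beta^2b/D\le6\sqrt{b/N}$. The claim follows from $2(\sqrt2+\sqrt6)^2<30$. □

### A.4 Heterogeneous budgets

*Proof of Theorem 5.2.*

**Lower bound.** Fix $h$ and $D$, and let $\mu=\min\{s(h)/D,\ D/(h+\ln D)\}$. We claim that $\operatorname{Adv}\ge\mu/32$. Since $\operatorname{Adv}\ge1$, we may assume $\mu\ge4$.

Keep all clients with $k_i\le h$, or any $D^2$ of them if there are more. Their total budget satisfies $\sigma\ge\min\{s(h),D^2\}\ge\mu D$. In particular, $\sigma D\ge16$. Moreover,
$$\beta^2\le2h+4\ln(5D^2)\le9(h+\ln D)\le9D/\mu.$$
Apply Lemma A.1 with $b=1$, and give every other client the identity matrix. In every basis, the kept clients retain at most a $32/\mu$ fraction of their total energy. Some client therefore has ratio at least $\mu/32$. Maximizing over $h,D$ and using $\operatorname{Adv}\ge1$ gives $\operatorname{Adv}\ge\Gamma/33$.

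**Upper bound.** Set
$$g=\lceil\max\{\Gamma,D_*\}\rceil,\qquad\ell=\lceil\ln g\rceil,\qquad D_0=17g\ell.$$
It suffices to find a basis in which every client has ratio at most $1296g$. We first show that
$$s(h)\le4g^2h\qquad\text{whenever }h\ge\ell\text{ and }4gh\le R.\tag{5}$$
For $D=4gh$, we have $\ln D=\ln4+\ln g+\ln h\le3h$. Thus $D/(h+\ln D)\ge g>\phi(D)$. The definition of $\phi$ then forces $s(h)/D\le\phi(D)<g$, which proves Eq. (5).

Call a client *low* if $k_i<\ell$, and *high* otherwise.

**Case 1: $R<2D_0$.** Every basis gives ratio at most $R/k_i$. This is at most $34g$ for high clients. If $R\le g$, it is at most $g$ for all clients.

Otherwise $R>g\ge D_*$, and we choose a Haar basis. Since $Ne^{-2\sqrt R}<1$, some realization satisfies Eq. (4) for a top eigenvector of every $C_i$. A low client has $k_i<\ln g<\ln R$, so it retains at least $k_i\lambda_1(C_i)\ln R/(4R)$. Its ratio is at most
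$$4R/\ln R\le136g\ell/\ln g\le272g.$$

**Case 2: $R\ge2D_0$.** Apply Proposition 4.2 to the low clients. By Eq. (5), there are at most $4g^2\ell\le D_0^2$ of them, and their prefixes have length at most $16g\ell+2\le D_0$. Each has $k_i\le g$, so $a_i$ is the energy of one of the first $D_0$ vectors.

Let $U$ be the span of the first $2D_0$ vectors. Replace its basis by the one that Lemma 4.3 gives for the low clients' matrices $C_i|_U$ and their designated vectors. On $U^\perp$, use the basis that Proposition 4.2 gives for the high clients' matrices $C_i|_{U^\perp}$. Call the combined basis $V$.

A low client has $k_i<\ell\le\ln D_0$ and $U^\perp\subseteq U_i^\perp$. Lemma 4.1, Eq. (2), and Lemma 4.3 give
$$E^0_{k_i}(C_i)\le k_i\lambda_1(C_i|_U)+2ga_i\le\Big(\frac{16D_0}{\ln D_0}+1024g\Big)E_{k_i}(C_i;V)\le1296g\,E_{k_i}(C_i;V).$$

A high client's prefix in $U^\perp$ has length at most $17gk_i$. This follows from Eq. (5) if $4gk_i\le R$, and from $R<4gk_i$ otherwise. Eq. (3) and Lemma 4.1 therefore give
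$$E^0_{k_i}(C_i|_{U^\perp})\le19g\,E_{k_i}(C_i;V),\qquad E^0_{k_i}(C_i|_U)\le34g\,E_{k_i}(C_i;V).$$
By Lemma 4.1, its ratio is at most $53g$. □

### A.5 Second moment

*Proof of Theorem 5.3(a).* Uniform probabilities give $(R/k)\operatorname{tr}C_i\le(R/k)\mathcal M^0_k(C_i)$ in every basis. It remains to obtain the factor $N$.

Let $U_j$ be spanned by the first $j$ eigenvectors of all clients, with $U_0=\{0\}$. The spaces $U_j\cap U_{j-1}^\perp$ have dimension at most $N$ and decompose $\mathbb R^R$. Let $V$ combine orthonormal bases of these spaces.

Fix $i$, $k$, and feasible probabilities $\pi_j$ for the eigenbasis of $C_i$. By the rearrangement inequality, we may assume that they are nonincreasing. Give each vector in the $j$-th space probability $\pi_j/N$, which respects the budget. With $\pi_0^{-1}=0$, summation by parts gives
$$\begin{aligned}
\mathcal M_k(C_i;V)&\le N\sum_j(\pi_j^{-1}-\pi_{j-1}^{-1})\operatorname{tr}(C_i|_{U_{j-1}^\perp})\\
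&\le N\sum_j(\pi_j^{-1}-\pi_{j-1}^{-1})\sum_{l\ge j}\lambda_l(C_i)=N\sum_j\frac{\lambda_j(C_i)}{\pi_j}.
\end{aligned}$$
Take the infimum over $\pi$. □

*Proof of Theorem 5.3(b).* For rank at most $k$, we have $\mathcal M^0_k(C)=\operatorname{tr}C\le\mathcal M_k(C;V)$. This settles the case $Nk<8$.

Otherwise, let $D=\min\{R,\lfloor Nk/8\rfloor\}$. Draw $G_i$ and form $C_i$ as at the start of the proof of Lemma A.1. Put
$$a=\min_{\|x\|=1}\sum_i\|G_i^\top x\|.$$
A standard Gaussian $\xi\in\mathbb R^k$ has $\mathbb E\|\xi\|_2\ge\mathbb E\|\xi\|_1/\sqrt k\ge\sqrt{k/2}$. Gordon's inequality for the sum of $N$ block norms therefore gives
$$\mathbb Ea\ge N\sqrt{k/2}-\sqrt{ND}\ge N\sqrt{k/8}.$$
Since $\mathbb E\sum_i\operatorname{tr}C_i=NkD$, some realization with all $C_i\ne0$ satisfies $a^2\ge\frac N{8D}\sum_i\operatorname{tr}C_i$.

For any $V$, define $x_j$ as before, so that $\sum_j\|x_j\|\ge\sum_j\|x_j\|^2=D$. Two applications of Cauchy–Schwarz give
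$$\sum_i\mathcal M_k(C_i;V)\ge\frac1k\sum_i\Big(\sum_j\|G_i^\top x_j\|\Big)^2\ge\frac{(aD)^2}{kN}\ge\frac D{8k}\sum_i\operatorname{tr}C_i.$$
Finally, $D\ge\min\{R,Nk/16\}$. □

### A.6 Communication rounds

*Proof of Theorem 5.4(a).* It suffices to choose rounds in which the directions selected by client $i$ together span a space containing the columns of $Q_i$. Then $Q_i=\sum_tQ_{i,t}L_{i,t}$ for some matrices $L_{i,t}$. Setting $Y_{i,t}=Y_iL_{i,t}^\top$ and $Z_{i,t}=L_{i,t}Z_i$ reproduces the update and preserves zero rows.

The case $R=1$ is immediate. For $R\ge2$, let $\tau=\lfloor\psi\rfloor+1$. All clients with $k_i>R/\tau$ can cover the standard basis in $\tau$ rounds.

If other clients remain, let $h=\lfloor R/\tau\rfloor\ge1$. Since $R/h\ge\tau>\psi$, their total number of columns is $s(h)\le\psi R$. Divide these columns into at most $3\tau$ blocks of at most $\lfloor R/2\rfloor$ columns each.

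Let $X\in\mathbb R^{R\times r}$ be one block, scaled so that $\|X\|\le1$. Since $2r\le R$, there is a matrix $X'$ with $r$ orthonormal columns orthogonal to the range of $X$. Both matrices
$$X_\pm=X\pm X'(I-X^\top X)^{1/2}$$
have orthonormal columns. Complete them to two orthogonal matrices and use these in two rounds. Each client selects the positions of its own columns, of which there are at most $k_i$. Because $X=(X_++X_-)/2$, its selections span those columns. The total is at most $7\tau$ rounds. □

*Proof of Theorem 5.4(b).* Let $h$ attain $\phi(R)$, and put $I=\{i:k_i\le h\}$, $\sigma=s(h)$, and $q=\sigma R$. Take a $\sigma\times R$ layer with $W_0=0$. Give each client $i\in I$ its own block of $k_i$ rows, denoted by a superscript $(i)$. For a target $M\in\{\pm1\}^{\sigma\times R}$ chosen below, set
$$f_i=\frac1{2p_i}\|B^{(i)}A-M^{(i)}\|_F^2\quad(i\in I),\qquad f_i=0\quad(i\notin I).$$
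Then $J=\frac12\|BA-M\|_F^2$. Its minimum is zero, and $J_0=q/2$.

**One learned round.** At $(0,I)$, the gradient in $A$ vanishes and $C_i=M^{(i)\top}M^{(i)}/p_i^2$ has rank at most $k_i$. There is no reference in the first round, so the preferred directions $v_{i1},\dots,v_{ik_i}$ span a space containing the rows of $M^{(i)}$.

Let $\chi_{ij}$ indicate that $v_{ij}$ is selected. Its probability is $\pi_{ij}\ge\gamma:=1-\epsilon$. After the round, $A=I$ and
$$B^{(i)}=\sum_{j\le k_i}\frac{\gamma\chi_{ij}}{\pi_{ij}}M^{(i)}v_{ij}v_{ij}^\top .$$
Moreover,
$$\mathbb E(\gamma\chi_{ij}/\pi_{ij}-1)^2=\gamma^2/\pi_{ij}-2\gamma+1\le\epsilon.$$
Summing over the orthogonal directions gives $\mathbb EJ\le\epsilon J_0$.

**Models reachable by coordinates.** Let $\delta=1/400$ and $T=\lfloor\delta\phi(R)\rfloor$. The case $T=0$ is immediate. Shorter runs and smaller selections can be padded with zero updates, so assume $T\ge1$ rounds with index sets $|S_{i,t}|=k_i$.

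Since $B$ starts at zero, row-locality implies that the final model satisfies
$$B^{(i)}A=\sum_{t=1}^TY^{(i)}_{i,t}\,H_t[S_{i,t},:],\qquad H_t=V_t^\top A\in\mathbb R^{R\times R},$$
where $A$ is the final factor and $Y^{(i)}_{i,t}\in\mathbb R^{k_i\times k_i}$. This identity requires no property of $V_t$ or $A$.

There are at most $R^{\sigma T}\le e^{\delta q}$ choices of the sets $S_{i,t}$ with $i\in I$. For each choice, the $q$ entries of $BA$ are quadratic polynomials in the entries of the $H_t$ and $Y^{(i)}_{i,t}$. The number of variables is
$$\nu=TR^2+T\sum_{i\in I}k_i^2\le TR^2+Th\sigma\le2\delta q.$$

**Choosing the target.** Record an entry as $+1$ if it is positive and as $-1$ otherwise. Warren's bound applies to these patterns too: choose one witness per pattern, and subtract a sufficiently small positive constant from all the polynomials.

The function $\nu\mapsto(8eq/\nu)^\nu$ increases for $\nu\le q$. Hence the number of reachable patterns is at most
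$$\exp\big(\delta q+2\delta q\ln(4e/\delta)\big)\le e^{0.045q}.$$
By Hoeffding's inequality, a uniform sign matrix differs from a given pattern in at most $q/3$ entries with probability at most $e^{-q/18}$. Since $0.045<1/18$, some $M$ differs from every reachable pattern in more than $q/3$ entries.

Each such entry contributes at least one to $\|BA-M\|_F^2$. Thus every reachable model has $J\ge q/6=J_0/3$. The set of patterns that we counted does not depend on $M$, so the bound also holds for randomized methods that know the target. □
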